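\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\widehat{\mathcal{V}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Loop Complexity of Reachability-Augmented Dual Dynamic Programming for Convex Optimal Path Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachability-augmented dual dynamic programming (RDDP) solves convex optimal path parameterization (OPP) by alternating backward and forward passes, recomputing the cuts at all earlier samples in each loop. It is known to converge, but no rate was given. This paper determines how its worst-case number of loops depends on the accuracy $\eps$, for every fixed order $m$. We assume exact reachable sets of bounded diameter, and value functions and cuts with bounded Lipschitz constants. With $N$ stages, RDDP stops within $\mathcal{O}(N\log N\log(1/\eps))$ loops for $m=2$ and within $\mathcal{O}(N^{m-1}\eps^{-(m-2)/2})$ loops for $m\geq3$. Conversely, suppose that RDDP starts from a uniform grid with an odd number of points per axis and adds only its trial states. For $N\geq2m-1$ and small $\eps$, we construct convex objectives on which it needs $\Omega(N\log(1/\eps))$ and $\Omega(N\eps^{-(m-2)/2})$ loops, respectively, to find an $\eps$-optimal trajectory. The examples do not rely on tie-breaking. On those with $m\geq3$, classical dual dynamic programming, which never recomputes a cut, certifies accuracy $\eps$ in two loops.
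\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimal} path parameterization (OPP) assigns a timing to a fixed geometric path. Second-order OPP (OPP2) limits velocity, acceleration, and torque, and third-order OPP (OPP3) also limits jerk. Wang, Yan, Hu, and Li \cite{wang} recently proposed reachability-augmented dual dynamic programming (RDDP) for OPP with general objectives. For convex OPP (COPP), they proved that every loop gives a feasible trajectory and that a computable optimality gap tends to zero.

Their running-time bound contains the number of loops as a free parameter, and their benchmarks use 3 or 5 loops on paths with 1000 stages. This leaves three questions about how far the guarantee can be improved:
\begin{enumerate}
\item \textbf{Accuracy}: How fast does the gap decrease, and does the answer depend on the order?
\item \textbf{Number of stages}: Can the number of loops be bounded independently of the number $N$ of stages?
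\item \textbf{Cut recomputation}: RDDP rebuilds every cut in each loop, whereas classical dual dynamic programming (DDP) adds one cut per stage. Can this extra work increase the number of loops?
\end{enumerate}
This paper answers these questions in the worst case for COPP with Lipschitz convex objectives. Table \ref{tab} summarizes the bounds.

\begin{table*}[!t]
\centering
\caption{Number of loops for accuracy $\eps$ in COPP with exact reachable sets, bounded diameters, and bounded Lipschitz constants. The lower bounds assume plain sampling (Definition \ref{def:plain}), $N\geq2m-1$, and small $\eps$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Order & Earlier upper bound, DDP \cite{zhangsun} & \textbf{Upper bound, RDDP} & \textbf{Lower bound, RDDP}\\ \midrule
2 & $\mathcal{O}(N^2\eps^{-1})$ & $\mathcal{O}(N\log N\log(1/\eps))$ & $\Omega(N\log(1/\eps))$\\
3 & $\mathcal{O}(N^3\eps^{-2})$ & $\mathcal{O}(N^2\eps^{-1/2})$ & $\Omega(N\eps^{-1/2})$\\
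$m\geq3$ & $\mathcal{O}(N^m\eps^{-(m-1)})$ & $\mathcal{O}(N^{m-1}\eps^{-(m-2)/2})$ & $\Omega(N\eps^{-(m-2)/2})$\\ \bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}

\subsubsection{OPP solvers}
Convex optimization methods solve the discretized problem as a whole \cite{verscheure,debrouwere}. Reachability analysis \cite{pham} uses one backward and one forward pass, but it is designed for traversal time. RDDP \cite{wang} adds value-function cuts to the reachable sets. Its convergence proof is a compactness argument and states no rate.

\subsubsection{Complexity of DDP}
DDP \cite{birge,pereira} extends Kelley's cutting-plane method to many stages. Kelley's method can be exponentially slow when the dimension grows \cite{nesterov}, but the state dimension $d=m-1$ of OPP is small and fixed. In fixed dimension, Lan \cite{lan} and Zhang and Sun \cite{zhangsun} gave the first iteration bounds. The bound of \cite{zhangsun} is $\mathcal{O}(N(N/\eps)^d)$. The same paper has a convex lower bound with exponent $d/2-1$, which needs $d\geq3$ and many scenarios per stage, so it does not apply to OPP.

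More recently, Lecl\`ere \cite{leclere} obtained bounds polynomial in $N$ for randomly sampled scenarios, with exponent $d+1$ in $1/\eps$. Barros et al.\ \cite{barros} removed the dependence on $d$ by regularization, with an exponent that grows exponentially in $N$. Recomputing cuts at stored trial points was proposed as an acceleration in batch-learning stochastic DDP \cite{avila}. We know of no earlier matching exponents for deterministic multistage problems in fixed dimension.

\subsection{Key Ideas and Challenges}

Earlier upper bounds cover the state space by balls of radius about $\eps/N$. We measure distances relative to a near-optimal set instead. On this set all value-function approximations are close to one affine function. Two trial states that contribute much to the gap can then be close to each other only near the boundary of the set. In dimension one, this leaves room for logarithmically many of them.

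For the lower bounds, the difficulty is that each approximation equals its one-step update at every earlier trial state. The forward pass must be led to a new bad state in each loop, without the help of ties. We use an initial sample whose recomputed cut reports how far the later stages have been explored. In OPP2, this cut makes RDDP repeat the same search at each stage in turn. In higher orders, it steers the trial state through many small caps of a convex surface. Hiding information in small caps is also the idea of the lower bound in \cite{zhangsun}, where the scenarios lead to the caps. Here the algorithm's own cuts do so.

\subsection{Contributions and Comparison with Existing Results}

All results concern the discretized COPP with exact reachable sets. The order, the diameters, and the Lipschitz constants are treated as constants in this summary.
\begin{enumerate}
\item \textbf{Convergence rates.} Theorem \ref{thm:upper} holds for every sampling scheme allowed in \cite{wang}. Compared with the general DDP bounds, the dependence on accuracy improves from $\eps^{-1}$ to $\log(1/\eps)$ for OPP2 and from $\eps^{-2}$ to $\eps^{-1/2}$ for OPP3.
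\item \textbf{A nearly tight lower bound for OPP2.} Under plain sampling, a piecewise linear objective forces $\Omega(N\log(1/\eps))$ loops (Theorem \ref{thm:two}). This matches the upper bound up to a factor $\log N$.
\item \textbf{The exact exponent for higher orders.} Under plain sampling, the exponent $(m-2)/2$ cannot be improved once $N\geq2m-1$, even if old cuts are kept as well (Theorem \ref{thm:high}). Classical DDP reaches the same accuracy on these instances in two loops.
\end{enumerate}
The lower bounds use objectives designed for the purpose. We do not claim them for traversal time or thermal energy, or for schemes that add further samples adaptively.

\section{Problem Formulation and Preliminaries}

\subsection{Formulation of COPP}

Let $m\geq2$ and $d=m-1$. The state $x_k\in\R^d$ consists of $\frac12\dot s^2$ and its first $d-1$ derivatives with respect to the path parameter $s$. The scalar control $u_k$ is the next derivative. Following \cite{wang}, COPP is
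\begin{equation}\label{eq:copp}
\begin{aligned}
\min\quad&\textstyle\sum_{k=0}^{N-1}L_k(x_k,u_k)+\Phi(x_N)\\
\text{s.t.}\quad&x_{k+1}=\mathbf A_kx_k+\mathbf b_ku_k,\quad(x_k,u_k)\in\mathcal Z_k,\\
&x_0\in\mathcal X_0,\quad x_N\in\mathcal X_{\mathrm f}.
\end{aligned}
\end{equation}
For a step $\Delta_k>0$, the matrix $\mathbf A_k$ is upper triangular with entries $\Delta_k^{j-i}/(j-i)!$, and $(\mathbf b_k)_i=\Delta_k^{m-i}/(m-i)!$. The costs are convex and locally Lipschitz, the sets are convex and compact, and the problem is feasible. Its optimal value is $J^\star$.

The backward reachable set $\B_k$ contains the states at stage $k$ that have a feasible continuation to $\mathcal X_{\mathrm f}$. The optimal cost-to-go on $\B_k$ is $V_k^\star$. The set $\mathcal C_k(x)$ contains the controls with $(x,u)\in\mathcal Z_k$ that lead into $\B_{k+1}$. Norms are Euclidean unless marked otherwise, and $t_+=\max\{t,0\}$.

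\subsection{RDDP Process}

Loop $p=0,1,\dots$ uses nonempty finite sample sets $\mathcal S_k^p\subset\B_k$ that contain all earlier trial states $x_k^j$, $j<p$. Starting from $\V_N^p=\Phi$, the backward pass defines
\[
\Vh_k^p(x)=\min_{u\in\mathcal C_k(x)}L_k(x,u)+\V_{k+1}^p(\mathbf A_kx+\mathbf b_ku).
\]
A \emph{cut} at a sample is an affine minorant of $\Vh_k^p$ on $\B_k$ that is tight at the sample. The \emph{model} $\V_k^p$ is the maximum of one cut per sample. The forward pass takes a minimizer $x_0^p$ of $\V_0^p$ on $\B_0\cap\mathcal X_0$ and then follows minimizers of the stage problems above. This gives the trial trajectory $(x_k^p)_k$, with cost $J^p$.

Two variants have the same loop 0 and the same forward pass. \emph{RDDP with retention} also keeps all cuts of earlier loops. \emph{Classical DDP} keeps all earlier cuts, and in loop $p\geq1$ it adds only the cut at $x_k^{p-1}$.

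\begin{assumption}\label{as}
There are $M,D>0$ such that, for all $k<N$ and all $p$, the set $\B_k$ has diameter at most $D$, and $\V_k^p$, $\Vh_k^p$, and $V_k^\star$ are $M$-Lipschitz on $\B_k$.
\end{assumption}

By \cite[Proposition 1]{wang}, this holds if the endpoints of $\mathcal C_k(x)$ are locally Lipschitz on $\B_k$ and the subgradients are bounded as prescribed there. Backward induction shows that RDDP, with or without retention, produces convex functions with
\begin{equation}\label{eq:basic}
\V_k^p\leq\Vh_k^p\leq V_k^\star,\qquad\V_k^p(x_k^j)=\Vh_k^p(x_k^j)\quad(j<p).
\end{equation}
Let $e_k^p=\Vh_k^p(x_k^p)-\V_k^p(x_k^p)\geq0$. As in \cite{wang}, telescoping along the trial trajectory shows that the \emph{gap} satisfies
\begin{equation}\label{eq:gap}
\eps_p:=J^p-\V_0^p(x_0^p)=\sum_{k=0}^{N-1}e_k^p\geq J^p-J^\star .
\end{equation}

\subsection{Problem Statement}

Let $P(\eps)$ be the number of loops with $\eps_p>\eps$ in an unstopped run. With tolerance $\eps$, RDDP stops within $P(\eps)+1$ loops. We bound $P(\eps)$ from above. Our lower bounds count the initial loops with $J^p-J^\star>\eps$, so a better stopping test cannot avoid them. Constants in $\mathcal O_m(\cdot)$ depend only on $m$. All proofs are in the Appendix.

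\section{Convergence Rates of RDDP for COPP}

Fix $\eps>0$, and define
\[
\Lambda=2+\frac{MD}{\eps},\qquad
Q=\begin{cases}\log\Lambda,&d=1,\\ \Lambda^{(d-1)/2},&d\geq2.\end{cases}
\]
The first lemma bounds the share of the gap that one stage can carry. Its function $G$ measures, roughly, the extra cost of passing through a given state.

\begin{lemma}\label{lem:local}
Under Assumption \ref{as}, for each $k<N$ there is a convex, coercive, $2M$-Lipschitz function $G:\R^d\to[0,\infty)$ that vanishes at a point of $\B_k$ and has the following property. Let $g=G+\eps$. If $\eps_p>\eps$, $j<p$, $0<\rho\leq\frac12$, and
\[
g\big(x_k^p\pm(x_k^j-x_k^p)/\rho\big)\leq4g(x_k^p)
\]
for both signs, then $e_k^p\leq72\rho\,\eps_p$.
\end{lemma}

The function $G$ does not depend on $p$, although the models may rise and fall from loop to loop. Counting loops therefore becomes a packing problem.

\begin{lemma}\label{lem:pack}
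Let $g$ be as in Lemma \ref{lem:local} and $0<\rho\leq\frac12$. Suppose that $y_1,\dots,y_n\in\B_k$ satisfy
\[
\max_\pm g\big(y_j\pm(y_i-y_j)/\rho\big)>4g(y_j)\quad\text{for all }i<j .
\]
Then $n=\mathcal O_m(Q\rho^{-d})$.
\end{lemma}

For $d\geq2$, the geometric core of this lemma is a form of the known packing bound for Macbeath regions \cite{arya}. We give a short proof using a barrier function. For $d=1$, we treat all level sets of $g$ together, which avoids a second logarithm.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as}, every run of RDDP on \eqref{eq:copp}, with or without retention, satisfies
\[
P(\eps)=\begin{cases}\mathcal O\big(N\log(2N)\log\Lambda\big),&m=2,\\ \mathcal O_m\big(N^{m-1}\Lambda^{(m-2)/2}\big),&m\geq3.\end{cases}
\]
\end{theorem}

\begin{remark}
No smoothness or strong convexity is needed. The proof uses the equality in \eqref{eq:basic}, which comes from recomputation, so it does not cover classical DDP. For non-convex OPP, the theorem bounds the inner loops of each convexified subproblem of \cite[Algorithm 2]{wang} that satisfies Assumption \ref{as}, with the conservative reachable sets regarded as constraints.
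\end{remark}

\section{A Lower Bound for OPP2}

\subsection{Box Instances and Plain Sampling}

All examples have $\Delta_k=1$. Then $\mathbf A_k-\mathbf I$ is strictly upper triangular with ones on the superdiagonal, and the last entry of $\mathbf b_k$ is 1, so the system is controllable. In controller canonical coordinates, the state at stage $k$ is $(z_k,\dots,z_{k+d-1})$, and choosing $u_k$ amounts to choosing $z_{k+d}$. We put the origin at an equilibrium $(\bar x,0,\dots,0)$, with $\bar x$ large enough to keep the speed positive. For example, $z_k=x_k-\bar x$ in OPP2 and $z_k=x_{k,1}-\frac12x_{k,2}-\bar x$ in OPP3. This change of coordinates affects $M$ and $D$ by factors depending only on $m$.

\begin{definition}\label{def:plain}
In a \emph{box instance} of radius $Z$, each $z_i$ is either \emph{pinned} ($z_i=0$) or \emph{free} ($|z_i|\leq Z$). These constraints are imposed at every stage that involves $z_i$. The first $d$ and last $d$ variables are pinned, $\Phi=0$, and stage $k$ has a convex cost $c_k(z_k,\dots,z_{k+d})$. Each $\B_k$ is then a box.

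For odd $K$, \emph{plain sampling} takes $\mathcal S_k^0$ to be the uniform grid with $K$ points on each free axis of $\B_k$, and sets $\mathcal S_k^{p+1}=\mathcal S_k^p\cup\{x_k^p\}$. For $K=1$, the grid is the center alone.
\end{definition}

The experiments of \cite{wang} start from 5 and $5\times5$ samples. In a box instance, the backward and bidirectional reachable sets coincide, and their computation is trivial. The next lemma allows us to work with $K=1$.

\begin{lemma}\label{lem:shield}
Fix one of the three algorithms and a box instance of radius 3 whose costs are $L$-Lipschitz in each variable. Suppose that, under plain sampling with $K=1$, the samples used in the first $T$ loops of every run lie in the relative interiors of the boxes. Then for every odd $K\geq3$ there is a box instance of radius $5(K-1)/2$, with $\mathcal O_m(L)$-Lipschitz costs and no larger optimal value, that has the following property. Under plain sampling with parameter $K$, the first $T$ loops of each of its runs have the same forward minimizers, costs, and gaps as a run of the original instance.
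\end{lemma}

\subsection{Construction and Lower Bound}

Let $N\geq3$, $n=N-1$, and let $z_1,\dots,z_n$ be free in $[-3,3]$. For an integer $r\geq1$, set
\[
\eta=2^{-r},\quad a=\frac{\eta^2}{1100n},\quad\theta=\frac a4,\quad t_j=2^{-j},
\]
and let $\phi_j(y)=2t_jy-t_j^2$ be the tangent of $y^2$ at $t_j$. Define
\begin{align*}
\psi(x,y)&=\max\big\{\theta y,\ \theta(3y-2\eta),\ \theta(2y-\tfrac\eta2)-ax\big\},\\
c(x,y)&=\psi(x,y)+3(x-y)_++2a(y-1)_+,\\
\phi(y)&=\max\{-ay,\ \phi_0(y),\dots,\phi_{r-1}(y)\}.
\end{align*}
Each stage $k<n$ costs $c(z_k,z_{k+1})$. Stage $n-1$ costs $\phi(z_n)$ in addition, and stage $n$ costs nothing.

On this instance, a stage learns the pieces of $\phi$ one per loop, by visiting points near $1,\frac12,\frac14,\dots$. Meanwhile all earlier states stay at zero and learn nothing. When the search reaches $\eta$, the third piece of $\psi$ becomes active. The recomputed cut at zero in the preceding stage then gets a negative slope, and the search starts again there.

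\begin{theorem}\label{thm:two}
Let $N\geq3$, $0<\eps\leq\frac14$, and let $K$ be odd. There is a box instance of order 2 with piecewise linear costs, for which one can take $M=\mathcal O(1)$ and $D=\mathcal O(K)$, such that every run of RDDP with plain sampling has
\[
J^p-J^\star>\eps\quad\text{for all }p<(N-2)\lfloor\log_4(1/\eps)\rfloor .
\]
In these loops, every forward step has a unique minimizer.
\end{theorem}

\begin{remark}
The example can be scaled like a fine discretization of a path of unit length. Take $K=1$, $\Delta_k=1/N$, and $x_k=\bar x+z_k/N$, and multiply all costs by $1/N$. Then $u_k=z_{k+1}-z_k$ is bounded. Since $c(z,z+u)$ is $3a$-Lipschitz in $z$ and $3aN\leq1$, the running cost is $\Delta_k$ times a function that is Lipschitz in $(x,u)$ uniformly in $N$. The term $\phi$ becomes a 2-Lipschitz end cost. With $r=1$, an error above $1/(4N)$ persists for $N-2$ loops.
\end{remark}

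\section{A Lower Bound for OPP3 and Higher Orders}

\subsection{A Block That Prescribes the Trial States}\label{sec:block}

Let $d\geq2$. A \emph{block} is a box instance of radius 3 with $2d+1$ stages and $d+1$ free variables $w_1,\dots,w_{d+1}$. Stage $k\leq d$ chooses $w_{k+1}$. For OPP3, there are five stages and three free variables. Write
\[
v=(w_1,\dots,w_{d-1}),\qquad h(v)=\frac{\|v\|^2}{9d}-1\in[-1,0].
\]
The data are points $v_1,\dots,v_T\in[0,\frac32]^{d-1}$ and depths $\kappa_j\in(0,1]$. Denote the first coordinate of $v_j$ by $b_j$. We require
\begin{equation}\label{eq:data}
\begin{gathered}
\tfrac32=:b_0>b_1>\dots>b_T\geq\tfrac43,\\
\kappa_j\leq\|v_j-v_i\|^2/(18d)\quad(1\leq i<j).
\end{gathered}
\end{equation}
Let $\delta=\min_j(b_{j-1}-b_j)$. The $j$-th \emph{target} is the point $w^j=(v_j,h(v_j)-\kappa_j)\in[-2,2]^d$. We use three auxiliary objects:
\begin{itemize}
\item Functions $\pi_2,\dots,\pi_d:[-3,3]\to[-2,2]$ of class $\mathcal C^2$ with $(b_j,\pi_2(b_j),\dots,\pi_d(b_j))=w^j$. Let $\lambda=\max_i\|\pi_i''\|_\infty$ and $\Gamma=9\lambda+5$.
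\item The convex piecewise linear function $\chi$ with $\chi(-3)=0$ and breakpoints $b_1,\dots,b_T$. Its slope is $(b_{j-1}+b_j)/2$ just left of $b_j$, and 2 to the right of $b_1$.
\item The function $\zeta(t)=\max\{-2-t/2,\ 2t-3\}$, which maps $[-3,3]$ into itself.
\end{itemize}
For $0<\mu\leq\min_j\kappa_j/20$, let $\mu_k=\mu(\delta/(200\Gamma))^k$. The nonzero stage costs are
\begin{equation}\label{eq:block}
\begin{aligned}
c_0&=\mu\chi(w_1),\\
c_k&=\mu_k\big(\lambda w_1^2+|w_{k+1}-\pi_{k+1}(w_1)|\big),\quad0<k<d,\\
c_d&=(h(v)-w_d)_++4\mu(\zeta(w_1)-w_{d+1})_+,\\
c_{d+1}&=\tfrac\mu2(w_{d+1}+3)^2 .
\end{aligned}
\end{equation}
Each $c_k$ with $0<k<d$ is the maximum of two convex functions, so all costs are convex. We call $(h(v)-w_d)_+$ the \emph{cap cost}. It equals $\kappa_j$ at $w^j$.

The cut at a target excludes only a small cap around that target. Stage $d+1$ records the latest value $b_p$ through its tangents. The center of $\B_d$ lies on the decreasing branch of $\zeta$, so its recomputed cut has slope $-\mu b_p$ in $w_1$. This slope makes stage 0 choose $b_{p+1}$, which leads to the next target.

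\subsection{Lower Bound and Comparison with Classical DDP}

\begin{theorem}\label{thm:high}
For each $m\geq3$ there is $\alpha_m>0$ with the following property. Let $N\geq2m-1$, $0<\eps\leq\alpha_m$, and let $K$ be odd. There is a box instance of order $m$, for which one can take $M=\mathcal O_m(1)$ and $D=\mathcal O_m(K)$, such that:
\begin{enumerate}
\item Every run of RDDP with plain sampling, with or without retention, has
\[
J^p-J^\star>\eps\quad\text{for all }p<\alpha_mN\eps^{-(m-2)/2}.
\]
In these loops, every forward step has a unique minimizer.
\item Every run of classical DDP from the same initial samples has gap at most $\eps$ in its second loop.
\end{enumerate}
\end{theorem}

For fixed $m\geq3$, $N\geq2m-1$, and $K$, the worst-case number of loops is thus $\Theta(\eps^{-(m-2)/2})$. In particular, the logarithmic bound for OPP2 does not extend to OPP3, even with five stages.

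\begin{remark}
In these examples with $K=1$, the models of RDDP are pointwise nondecreasing during the stated loops. The slowdown therefore comes from the additional valid cuts. The theorem does not say that classical DDP has a better worst case than RDDP.
\end{remark}

\section{Conclusion}

For convex OPP with exact reachable sets and bounded $M$ and $D$, the worst-case number of loops of RDDP with plain sampling is logarithmic in $1/\eps$ for order 2. For order $m\geq3$ and $N\geq2m-1$, it grows as $\eps^{-(m-2)/2}$. In both cases it grows at least linearly in $N$. The dependence on $N$ is not settled completely: a factor $\log N$ remains for OPP2, and the exponent lies between 1 and $m-1$ for higher orders. It also remains open whether such examples exist for time and thermal-energy objectives, or for one fixed path at a fixed accuracy as the grid is refined.

\appendix[Proofs of Lemmas and Theorems]

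\begin{proof}[Proof of Lemma \ref{lem:local}]
For a bounded convex function $F$ on a compact convex set $S$, define
\[
F^\sharp(z)=\inf_{y\in S}\{F(y)+M\|z-y\|\},\quad z\in\R^d .
\]
This function is convex, coercive, and $M$-Lipschitz. On $S$ it is at most $F$, with equality if $F$ is $M$-Lipschitz. The operation preserves inequalities between functions on $S$.

Let $\mathcal R\subset\B_k$ be the set of states visited at stage $k$ by feasible trajectories. For $y\in\mathcal R$, let $W(y)$ be the least cost of the first $k$ stages of such a trajectory through $y$. Both $\mathcal R$ and $W$ are convex. Along a feasible trajectory, \eqref{eq:basic} gives $\V_i^p(x_i)\leq L_i(x_i,u_i)+\V_{i+1}^p(x_{i+1})$. Moreover, $\V_0^p(x_0)\geq J^p-\eps_p\geq J^\star-\eps_p$. Hence, on $\mathcal R$,
\[
W+\V_k^p\geq J^\star-\eps_p,\qquad W+V_k^\star\geq J^\star .
\]
If $F$ is $M$-Lipschitz on $\B_k$, then for $y\in\mathcal R$ and $z\in\R^d$,
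\[
W(y)+M\|z-y\|+F^\sharp(z)\geq W(y)+F(y).
\]
Both inequalities therefore hold on $\R^d$ after applying $\sharp$ to each of the functions.

Set $G=W^\sharp+(V_k^\star)^\sharp-J^\star\geq0$. It vanishes at the stage-$k$ state $x^\star$ of an optimal trajectory, and $G(x_k^p)\leq J^p-J^\star\leq\eps_p$. Since $x^\star$ minimizes $G$, the functions $W^\sharp$ and $(V_k^\star)^\sharp$ have opposite subgradients there. So there is an affine function $A$ with $J^\star-W^\sharp\leq A\leq(V_k^\star)^\sharp$. It follows that
\begin{equation}\label{eq:envelope}
-G-\eps_p\leq(\V_k^p)^\sharp-A\leq(\Vh_k^p)^\sharp-A\leq G .
\end{equation}

Consider the segment $x_k^p+t(x_k^j-x_k^p)/\rho$, $|t|\leq1$. By convexity, $G\leq4g(x_k^p)\leq8\eps_p$ on it. The two middle functions of \eqref{eq:envelope} are thus convex in $t$ and bounded by $9\eps_p$ in absolute value. Hence they are $36\eps_p$-Lipschitz in $t$ on $[-\frac12,\frac12]$. They agree at $t=\rho$ by \eqref{eq:basic}, and they differ by $e_k^p$ at $t=0$. So $e_k^p\leq72\rho\eps_p$.
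\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
\emph{Case $d=1$.} Call an interval $I$ right-good if $g(x+t)\leq4g(x)$ for all $x\in I$ and $0\leq t\leq|I|$. Define left-good in the same way with $x-t$. We show below that $\B_k$ splits into $\mathcal O(\log\Lambda)$ right-good intervals. By symmetry and common refinement, it then splits into $\mathcal O(\log\Lambda)$ intervals with both properties. Two of the points $y_j$ in such an interval $I$ are more than $\rho|I|$ apart. So $I$ contains at most $1+1/\rho$ of them, which proves the case.

For $i\geq0$, let $a_i=\max\{x:g(x)\leq2^i\eps\}$, so that $g(a_i)=2^i\eps$. For $i\geq1$, let $l_i=a_i-a_{i-1}$. The Lipschitz bound and convexity give
\[
l_i\geq\eps/(2M),\qquad l_{i+1}\leq2l_i .
\]
Let $E_0=\B_k\cap(-\infty,a_0]$ and $E_i=\B_k\cap[a_{i-1},a_i]$. For $x\in E_i$ we have $g(a_{i+1})\leq4g(x)$, so $g\leq4g(x)$ on $[x,a_{i+1}]$. Split $E_i$ at the points $a_{i+1}-2^jl_{i+1}$, $j\geq1$. Each piece is no longer than its distance to $a_{i+1}$, so it is right-good. The number of pieces is at most $2+\log_2(1+|E_i|/l_{i+1})$.

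Let $q$ be the last index with $E_q\neq\varnothing$. Since $g\leq\eps+2MD$ on $\B_k$, we have $q=\mathcal O(\log\Lambda)$. The indices 0 and $q$ each give $\mathcal O(\log\Lambda)$ pieces. If $q\geq2$, then $l_1\leq D$, and the remaining logarithms telescope:
\[
\sum_{i=1}^{q-1}\log_2\Big(1+\frac{l_i}{l_{i+1}}\Big)\leq\sum_{i=1}^{q-1}\log_2\frac{3l_i}{l_{i+1}}\leq2q+\log_2\frac{l_1}{l_q}.
\]
This is $\mathcal O(\log\Lambda)$, as required.

\emph{Case $d\geq2$.} Group the points by the value $\bar\eps=2^i\eps$ for which $\bar\eps\leq g(y_j)<2\bar\eps$. Only values $\bar\eps\leq\eps+2MD$ occur. Fix a group, and set $t_0=\bar\eps/M$ and $R=D+t_0$. Let $\Omega$ be the intersection of $\{g\leq4\bar\eps\}$ with a ball of radius $R$ centered in $\B_k$. Call the distance from a point of $\Omega$ to $\partial\Omega$ its depth. Each point of the group has depth at least $t_0$. We show that the group has
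\begin{equation}\label{eq:group}
\mathcal O_m\big(\rho^{-d}(R/t_0)^{(d-1)/2}\big)
\end{equation}
points. Since $R/t_0\leq3\cdot2^{-i}\Lambda$, summing over $i$ then proves the lemma.

By \cite[Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]{nn}, the interior of $\Omega$ carries a self-concordant barrier $F$ with parameter $\nu=\mathcal O(d)$. Its Hessian $H$ is positive definite. With $\|v\|_x^2=v^\top H(x)v$, it has the following properties:
\begin{itemize}
\item If $s=\|v\|_x<1$, then $x+v\in\operatorname{int}\Omega$ and $(1-s)^2H(x)\preceq H(x+v)\preceq(1-s)^{-2}H(x)$.
\item $\nabla F(x)^\top(y-x)\leq\nu$ for all $y\in\Omega$.
\end{itemize}
For two points of the group with $i<j$, one of $y_j\pm(y_i-y_j)/\rho$ lies outside $\Omega$. Hence $\|y_i-y_j\|_{y_j}\geq\rho$. The ellipsoids $\{x:\|x-y_j\|_{y_j}<\rho/4\}$ are therefore disjoint, since a common point would give $\|y_i-y_j\|_{y_j}\leq\frac\rho4(1+\frac{64}{49})<\rho$. Each ellipsoid has mass at least a constant times $\rho^d$ for the measure $\sqrt{\det H}\,\mathrm dx$. Its double lies in $\Omega$ and depth is concave, so its points have depth at least $t_0/2$.

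Let $S_t$ be the set of points with depth in $[t,2t)$. Its volume is at most $2t$ times the surface area of $\Omega$, hence $\mathcal O_m(R^{d-1}t)$. On $S_t$, the second property gives $\|\nabla F\|\leq\nu/t$. Since $\nabla F$ is injective, a change of variables gives $\int_{S_t}\det H=\mathcal O_m(t^{-d})$. By the Cauchy--Schwarz inequality,
\[
\int_{S_t}\sqrt{\det H}=\mathcal O_m\big((R/t)^{(d-1)/2}\big).
\]
Summing over $t=t_0/2,t_0,2t_0,\dots$ and comparing masses proves \eqref{eq:group}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $0<\sigma\leq1$, let $n_k(\sigma)$ count the loops with $\eps_p>\eps$ and $e_k^p>\sigma\eps_p$. Lemmas \ref{lem:local} and \ref{lem:pack} with $\rho=\sigma/72$ give $n_k(\sigma)\leq Y\sigma^{-d}$, where $Y=\mathcal O_m(Q)$. By \eqref{eq:gap}, the shares $e_k^p/\eps_p$ of each counted loop sum to 1. So $P=P(\eps)$ is finite, and
\[
P=\sum_{k=0}^{N-1}\int_0^1n_k(\sigma)\,\mathrm d\sigma\leq N\int_0^1\min\{P,Y\sigma^{-d}\}\,\mathrm d\sigma .
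\]
We may assume $P>Y$. For $d\geq2$, the last integral is at most $2P(Y/P)^{1/d}$, which gives $P\leq(2N)^dY$. For $d=1$, we get $P/Y\leq N(1+\ln(P/Y))$, which gives $P/Y=\mathcal O(N\log(2N))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shield}]
Extend each $c_k$ to $\R^{d+1}$ by infimal convolution with $L\|\cdot\|_1$. Let $L'=7d^2L$, write $x$ for the canonical state at stage $k$, and add
\[
L'(\|x\|_\infty-4)_++L'(|z_{k+d}|-3)_+
\]
to $c_k$. Call the original boxes inner. The costs there are unchanged, so the optimal value does not increase. The new grid has spacing 5. Every initial sample other than the center thus has $\|x\|_\infty\geq5$, and we call it outer.

In the original instance, all samples are relatively interior. Backward induction shows that $\Vh_k^p$ and its cuts are $iL$-Lipschitz in the $i$-th state coordinate whenever that coordinate is free. In particular, these constants are at most $dL$.

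We use induction on the loop, and backward on the stage. The claim is that the cuts at the center and at the trial states are the cuts of an original run, and that they dominate all other cuts on the inner box. Assume this at stage $k+1$. The new model there is at least the original maximum of affine functions, with equality on the inner box. From an inner state, a choice $|z_{k+d}|>3$ is therefore strictly worse than its projection onto $[-3,3]$, because $L'>(d+1)L$. So the minimizers and the function $\Vh_k^p$ are unchanged on the inner box. New cuts at inner samples are thus valid original cuts.

The new one-step function is $U+L'(\|x\|_\infty-4)_+$, where $U$ is convex and equals $\Vh_k^p$ on the inner box. By the sum rule, a cut at an outer sample is an affine minorant of $U$ plus $L'(s^\top x-4)$, with $\|s\|_1=1$. On the inner box it is at most $\Vh_k^p-L'$. The center cut of the same pass is at least $\Vh_k^p-6d^2L$ there. In each of the three algorithms, that center cut is kept as long as the outer cut is kept. This completes the induction.
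\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $r=\lfloor\log_4(1/\eps)\rfloor$, so that $\eta^2\geq\eps$, and first let $K=1$. The model at stage $n$ is zero. We may therefore regard stage $n-1$ as having cost $c$ and next model $\V_n=\phi$. Loop indices are omitted.

Let $I_j=[t_j-\eta/8,t_j+\eta/8]$ for $0\leq j\leq r$. If $x\in I_j$ and $i,j<r$ are distinct, then $x\geq15\eta/8$ and $|x-t_i|\geq15\eta/8$. Since $\phi_j(x)=x^2-(x-t_j)^2$,
\begin{equation}\label{eq:margin}
\phi_j(x)\geq3\eta^2,\qquad\phi_j(x)-\phi_i(x)\geq3\eta^2 .
\end{equation}

Let $\sigma_k=11a(n-k)\leq\eta^2/100$. For $0\leq q\leq r$, say that $\V_k$ has \emph{type} $q$ if it is the maximum of a left piece $\alpha-ay$ with $|\alpha|\leq\sigma_k$ and finitely many affine right pieces. Each right piece must be within $\sigma_k$ of some $\phi_j$, $j<q$, uniformly on $[-3,3]$, and every $j<q$ must occur. Thus $\V_n$ has type $r$.

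\emph{Step 1: Stage minimizers.} Let $\V_{k+1}$ have type $q$, and set $U(y)=\V_{k+1}(y)+2a(y-1)_+$. We claim that there is $\xi\in I_q$ such that $U$ has slope $-a$ to the left of $\xi$, and slopes in $[a,2.2]$ to its right.

For $q=0$, take $\xi=1$. For $q\geq1$, the right pieces have slopes in $[3\eta,2.1]$. Each $\phi_j$ vanishes at $t_{j+1}$ and has slope at least $4\eta$. So $\phi_j(t_q-\eta/8)\leq-\eta^2/2$ for all $j<q$, while $\phi_{q-1}(t_q+\eta/8)\geq\eta^2/2$. On $I_q$ the left piece is at most $\sigma_{k+1}+a$ in absolute value. It therefore meets the maximum of the right pieces at a point $\xi\in I_q$, and $\xi<1$. This proves the claim.

The slopes of $\psi$ in $y$ lie in $[\theta,3\theta]$, and $3\theta<a$. Hence the stage objective $\psi(x,y)+3(x-y)_++U(y)$ strictly decreases for $y<\max\{x,\xi\}$ and strictly increases afterwards. Its unique minimizer is
\begin{equation}\label{eq:policy}
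y=\max\{x,\xi\}.
\end{equation}

\emph{Step 2: Stages that wait.} Let $q<r$. Near $x=0$ we have $\Vh_k(x)=\psi(x,\xi)+U(\xi)$. Since $\xi>3\eta/2$, only the second piece of $\psi$ is active there. So the cut at zero is constant.

Suppose instead that $\V_{k+1}$ is affine with slope $s\in[0,1]$. Then the unique stage minimizer is $y=x$. Near zero, $\Vh_k(x)=\theta x+\V_{k+1}(x)$, so the cut at zero has slope $s+\theta$. Note that $n\theta\leq1$.

\emph{Step 3: Stages that search.} Let $q=r$. Then $\eta/2<\xi<3\eta/2$, so only the third piece of $\psi$ is active at $(0,\xi)$. The cut at zero has slope $-a$. Its value $\psi(0,\xi)+\alpha-a\xi$ is at most $\sigma_{k+1}+a$ in absolute value.

For $x>9\eta/8$, \eqref{eq:policy} gives
\[
\Vh_k(x)=\V_{k+1}(x)+\theta(3x-2\eta)+2a(x-1)_+ .
\]
At a sample in $I_j$ with $j<r$, \eqref{eq:margin} shows that only pieces close to $\phi_j$ are active in $\V_{k+1}$. Every cut there is a convex combination of these pieces, plus $\theta(3x-2\eta)+\beta(x-1)$ for some $\beta\in[0,2a]$. On $[-3,3]$ it is within $\sigma_{k+1}+10\theta+8a\leq\sigma_k$ of $\phi_j$. Consequently, $\V_k$ has type $q'\leq r$ whenever its samples consist of zero and points of $I_0,\dots,I_{q'-1}$, with each of these intervals occupied.

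\emph{Step 4: The run.} Write $p=(n-1-k)r+q$, with $1\leq k\leq n-1$ and $0\leq q<r$. We claim that at the start of loop $p$:
\begin{itemize}
\item stages $i<k$ have only the sample zero;
\item stage $k$ has zero and one point in each of $I_0,\dots,I_{q-1}$;
\item stages $k<i<n$ have zero and points of $I_0,\dots,I_{r-1}$, with each of these intervals occupied.
\end{itemize}
This holds for $p=0$. If it holds in loop $p$, Step 3 shows that $\V_i$ has type $r$ for $i>k$, and that $\V_k$ has type $q$. By Step 2, the models $\V_i$ with $1\leq i<k$ are affine with slopes in $[0,1]$. The forward pass therefore gives $z_i=0$ for $i<k$ and $z_k\in I_q$. Since $I_q$ lies above $I_r$, \eqref{eq:policy} gives $z_i=z_k$ for $k<i\leq n$. Adding these states preserves the claim.

In each of these $(n-1)r$ loops, all terms $c$ are nonnegative, and $\phi(z_n)\geq3\eta^2$ by \eqref{eq:margin}. The zero trajectory costs 0. Hence $J^p-J^\star\geq3\eta^2>\eps$.

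All free samples are interior and the costs are $\mathcal O(1)$-Lipschitz, so Lemma \ref{lem:shield} gives the result for every odd $K$. In a box instance with $d=1$, the functions $\Vh_k^p$ and $V_k^\star$ inherit the Lipschitz constant of $c_k$, whatever the next model is. So one can take $M=\mathcal O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
First let $K=1$, and consider one block. We have $0\leq\chi\leq12$, and $0\leq c_k\leq\Gamma\mu_k$ for $0<k<d$. So on every feasible trajectory, the terms of \eqref{eq:block} other than the cap cost sum to a number between 0 and $(12+1+24+18)\mu=55\mu$. The zero trajectory has no cap cost, so the optimal value is at most $55\mu$.

We show by induction that loop $p<T$ of RDDP chooses
\begin{equation}\label{eq:run}
(w_1,\dots,w_d)=w^{p+1},\qquad w_{d+1}=2b_{p+1}-3 .
\end{equation}
Assume this for all earlier loops. Then all samples have coordinates in $[-2,2]$.

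\emph{Step 1: Stages $d+1$ and $d$.} The models after stage $d+1$ are zero. The sampled values of $w_{d+1}$ are $2b_j-3$ for $0\leq j\leq p$, where $j=0$ is the center. Hence $\V_{d+1}^p=\max_{0\leq j\leq p}\tau_j(w_{d+1})$, with the tangents
\[
\tau_j(t)=2\mu b_j(t+3-b_j).
\]
Their slopes lie in $(0,3\mu]$. So the unique minimizer at stage $d$ is $w_{d+1}=\zeta(w_1)$, and
\[
\Vh_d^p=(h(v)-w_d)_++\max_{0\leq j\leq p}\tau_j(\zeta(w_1)).
\]
Near the center, the cap cost vanishes, $\zeta=-2-w_1/2$, and only $\tau_p$ is active. Near $w^j$, the cap cost is positive, $\zeta=2w_1-3$, and only $\tau_j$ is active. So $\V_d^p=\max\{\ell_p,\gamma_1,\dots,\gamma_p\}$, where
\begin{align*}
\ell_p&=\mu b_p(2-w_1-2b_p),\\
\gamma_j&=h(v)-\frac{\|v-v_j\|^2}{9d}-w_d+\tau_j(2w_1-3).
\end{align*}
On the box, $|\ell_p|\leq6\mu$ and $\tau_j(2w_1-3)\leq14\mu$. Therefore
\begin{equation}\label{eq:cap}
\gamma_j-\ell_p\leq h(v)-w_d-\frac{\|v-v_j\|^2}{9d}+20\mu .
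\end{equation}
The right side is nonpositive when $w_d=1$. At $w^{p+1}$ it is at most $\kappa_{p+1}-2\kappa_{p+1}+20\mu\leq0$, by \eqref{eq:data}. Thus $\V_d^p\geq\ell_p$, with equality when $w_d=1$ and at $w^{p+1}$.

\emph{Step 2: Stages $d-1,\dots,1$.} Let $\omega_k=2\Gamma\mu_k=\delta\mu_{k-1}/100$. We claim that $|\Vh_k^p-\ell_p|\leq\omega_k$ on $\B_k\cong[-3,3]^k$ for $1\leq k<d$. For $k=d-1$, this follows from Step 1, by choosing $w_d=1$ for the upper bound.

Suppose the claim holds for $k$. A sample can be moved by $\pm1$ in every coordinate within the box. So each cut minus $\ell_p$ has a gradient of 1-norm at most $2\omega_k$, and hence absolute value at most $\omega_k+5\cdot2\omega_k$ on the box. Thus
\begin{equation}\label{eq:up}
\begin{gathered}
|\V_k^p-\ell_p|\leq11\omega_k,\\
\V_k^p-\ell_p\text{ is }2\omega_k\text{-Lipschitz in each coordinate}.
\end{gathered}
\end{equation}
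For $k\geq2$, this gives $|\Vh_{k-1}^p-\ell_p|\leq\Gamma\mu_{k-1}+11\omega_k\leq\omega_{k-1}$, because $\ell_p$ depends only on $w_1$. The claim and \eqref{eq:up} follow for all $1\leq k<d$.

\emph{Step 3: The forward pass.} The subdifferential of $\chi$ at $b_{p+1}$ contains $[b_p-\delta/2,b_p+\delta/2]$, and $\ell_p$ has slope $-\mu b_p$. So $\mu\chi+\ell_p$ grows at rate at least $\mu\delta/2$ on both sides of $b_{p+1}$. Since $2\omega_1=\mu\delta/50$, stage 0 has the unique minimizer $w_1=b_{p+1}$.

For $1\leq k\leq d-2$, we have $2\omega_{k+1}<\mu_k$. So stage $k$ has the unique minimizer $w_{k+1}=\pi_{k+1}(b_{p+1})$. At stage $d-1$, the choice $w_d=\pi_d(b_{p+1})$ is the unique minimizer of $c_{d-1}$. By Step 1, it also minimizes $\V_d^p$ over $w_d$. Finally, stage $d$ chooses $\zeta(b_{p+1})=2b_{p+1}-3$. This proves \eqref{eq:run}, and loop $p$ costs at least $\kappa_{p+1}$.

\emph{Step 4: Retention.} For $p\geq1$ and $w_1\geq-3$,
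\[
\ell_p-\ell_{p-1}=\mu(b_{p-1}-b_p)(2b_p+2b_{p-1}+w_1-2)\geq\frac{\mu\delta}3 .
\]
This exceeds $22\omega_k$, so \eqref{eq:up} gives $\V_k^p\geq\V_k^{p-1}$ for $1\leq k<d$. The same holds for $k\geq d$ by Step 1, and for $k=0$ because $\B_0$ is a point. Retaining old cuts therefore changes no model.

\emph{Step 5: Joining blocks.} Join $B=\lfloor N/(2d+1)\rfloor\geq1$ blocks, and fill any remaining stages with pinned variables and zero costs. The reachable set between two blocks is a point. So the later blocks only add a constant to the models of a block. By Step 4 and backward induction over the blocks, this constant is nondecreasing in $p$. Hence Steps 1--4 apply to all blocks simultaneously.

Let $n=\lfloor(600\sqrt{d\eps})^{-1}\rfloor$, which is positive for small $\eps$, and let $T=Bn^{d-1}$. Take the grid $\{1.4+i/(50n):0\leq i<n\}^{d-1}$. Perturb the first coordinates by less than $1/(200n)$ to make them distinct, and sort the points by decreasing first coordinate. These $n^{d-1}$ points are at least $1/(100n)$ apart, and their first coordinates lie in $(1.39,1.43)$.

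In block $i$, use them as the points $v_j$ with $(i-1)n^{d-1}<j\leq in^{d-1}$, and give them depth $\kappa_j=2\eps$. Choose the earlier points with decreasing first coordinates in $(1.45,1.5)$, and the later ones with decreasing first coordinates in $(\frac43,1.38)$. Give these other points positive depths small enough for \eqref{eq:data}. The grid points also satisfy \eqref{eq:data}, because $2\eps\leq(100n)^{-2}/(18d)$. Choose a common admissible $\mu\leq\eps/(100B)$.

In each of the first $T$ loops, one block has cap cost $2\eps$, whereas $J^\star\leq55B\mu<\eps$. Since $T$ is at least a positive constant, depending on $m$, times $N\eps^{-(m-2)/2}$, this proves part 1 for $K=1$.

\emph{Step 6: Classical DDP.} Loop 0 is as above. By \eqref{eq:up} and $|\ell_0|\leq6\mu$, each block contributes at least $-7\mu$ to its lower bound. Lower bounds do not decrease in classical DDP, and they do not exceed the optimal value. So, for any block, the constant added by the later blocks rises in loop 1 by some $\beta\in[0,62B\mu]$.

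After subtracting the constant of loop 0, the models of this block in loop 1 are
\[
\V_{d+1}^1=\max\{\tau_0,\tau_1+\beta\},\qquad\V_d^1=\max\{\ell_0,\gamma_1+\beta\}.
\]
Since $20\mu+\beta\leq1$, \eqref{eq:cap} gives $\V_d^1=\ell_0$ for $w_d\geq1$. Step 2 thus applies with $\ell_0$, to both the old and the new cuts. As in Step 3, the forward pass chooses $v=v_1$.

Wherever $\gamma_1+\beta>\ell_0$, the objective of stage $d-1$ has slope at most $\mu_{d-1}-1<0$ in $w_d$. Its minimizer therefore has $\gamma_1\leq\ell_0$, that is,
\[
h(v_1)-w_d\leq\ell_0(b_1)-\tau_1(2b_1-3)<0 .
\]
So no block has a cap cost in loop 1. The gap is at most $55B\mu+7B\mu\leq\eps$, which proves part 2 for $K=1$.

\emph{Step 7: Constants.} Since $|\pi_i|\leq2$ and $|\pi_i''|\leq\lambda$ on $[-3,3]$, we have $|\pi_i'|\leq1+6\lambda$. So $c_k$ is $2\Gamma\mu_k$-Lipschitz in each variable for $0<k<d$, and all costs are $\mathcal O(1)$-Lipschitz in each variable. All samples used above are relatively interior. Lemma \ref{lem:shield}, whose construction is the same for the three algorithms, extends both parts to every odd $K$. In a box instance, the Lipschitz constant of $\Vh_k^p$ is at most that of $c_k$ plus that of $\V_{k+1}^p$, and likewise for $V_k^\star$. This recursion restarts between blocks, so one can take $M=\mathcal O_m(1)$.
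\end{proof}

\end{document}
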